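# Noisy Local Search for Nonmonotone Submodular Maximization: A Barrier at $2\sqrt3-3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose one maximizes a non-negative submodular function by flipping single elements, judging every set by the value of a noisy copy of it. This idea gives a $2/5$-approximation. Lowering the noise gradually gives $0.41$, and Feldman, Naor and Schwartz reached $0.42$ by adding their structural continuous greedy algorithm. We ask how far these tools can be pushed, and find a barrier at $\rho=2\sqrt3-3\approx0.4641$.

We construct instances on which both annealing algorithms, run with the first-improvement or the best-improvement rule, achieve at most $\rho+\varepsilon$. The previous bound was $17/35\approx0.486$, and it did not address the structural continuous greedy. We then show that $\rho$ is the *exact* limit of two general classes of algorithms. The first is single-flip local search on sets under one fixed mixture of noise operators, measured by its worst local optimum after the best two-parameter rounding. The second consists of the deterministic first-order methods in which every query commutes with relabeling and with complementation. For both classes the upper bound holds already for Max-DiCut, and is matched by an algorithm that mixes the noise levels instead of scheduling them.

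## 1 Introduction

Suppose a local search algorithm is stuck at a poor set $S$. One may add noise to the objective and remove it slowly. One may also move to the complement $\bar S$, which tends to resemble an optimal solution when $S$ does not, and try to turn this resemblance into value. Both remedies work for the Nonmonotone Submodular Maximization Problem (NSM), which asks for a set maximizing a non-negative submodular function given by a value oracle.

Feige et al. [5] obtained a $2/5$-approximation with a single noise level. The simulated annealing algorithm of Oveis Gharan and Vondrák [10] achieves $0.41$. Feldman, Naor and Schwartz [6] obtained $0.42$ by running their *structural continuous greedy* algorithm on the complements of the sets that annealing finds. The optimal ratio is $1/2$ [3, 5], but it was reached by a different technique. This leaves a question: did the earlier tools fall short because of their analyses, or because of an obstacle?

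We exhibit an obstacle and locate it. Let $\rho=2\sqrt3-3$.

- The algorithms of [6] and [10] have ratio at most $\rho$ when their local search takes the first improving flip, or the best one (Theorem 1). Neither algorithm specifies which flip to take, so no analysis of them can prove more than $\rho$.
- Redesigning the noise cannot pass $\rho$. Fix any mixture of noise operators, possibly with negative weights and with different rates inside and outside the set. Some digraph on at most eight vertices has a local optimum all of whose noisy copies achieve at most $\rho$ in expectation (Theorem 2).
- Composing steps of the structural continuous greedy, noise, complementation and gradient ascent, starting at the center of the cube, cannot pass $\rho$ either. This holds for every deterministic first-order method whose queries commute with relabeling and complementation, however many queries it makes (Theorem 3).
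- The last two bounds are attained, up to $\varepsilon$, with polynomially many steps (Theorem 4).

Thus noisy local search can be improved from $0.42$ to $\rho$, and no further within these two classes. We do not determine the exact ratio of the particular algorithm of [6], which remains between $0.42$ and $\rho$.

### 1.1 The Obstacle

Our examples come from a path $a,b,c,d$ whose forward arcs have weight $r=\sqrt3-1$ and whose backward arcs have weight $1-r$. The best directed cut is $\{a,c\}$. Let $S=\{a,b\}$, and consider the line of fractional sets joining $\bar S$ to $S$.

Along this entire line the partial derivatives of $b$ and $c$ vanish. An arbitrarily small perturbation can therefore steer both vertices to the wrong side. The derivatives of $a$ and $d$ push towards one point of the line, whose value is exactly $\rho$ times the optimum.

Annealing follows the line to this point and stops. Noise and complementation map the line to itself. The structural continuous greedy does improve the complement, but only by walking along the line back to the same point.

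### 1.2 Reaching the Obstacle

The analyses of [6, 10] bound the rate at which the value of a local optimum grows as the noise decreases. They integrate this bound from an initial noise level, where a separate estimate is needed.

The example suggests integrating along the line all the way from $\bar S$, whose value is controlled by the structural similarity of $S$ to the optimum. This seems to require a set that is locally optimal at all noise levels at once, including levels that flip most of the elements. However, the integral uses only one weighted average of the optimality conditions. That average is the local optimality condition of a single potential function.

### 1.3 Related Work

The closest negative result is Theorem C.1 of [10]. It gives a Max-DiCut instance on which a run of simulated annealing achieves $17/35$. We know of no stronger example, and of none below $1/2$ for the algorithm of [6]. The instance of our Theorem 1 is a directed cut function plus a small concave perturbation. Huang and Borodin [8] proved limits for a different class of algorithms, modeled on the double greedy algorithm of [3].

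Local search guided by an auxiliary potential is called *non-oblivious*. It goes back to Alimonti [2] and Khanna et al. [9], and Filmus and Ward [7] used a mixture of noise levels for monotone functions. The inequality that we integrate in Section 5 comes, for noise rates up to $1/2$, from Lemma 3.3 of [10] and Lemmata 15 and 16 of [6]. Hiding the optimum among elements with equal derivatives is the idea behind Vondrák's symmetry gap [12] and its first-order version by Chen et al. [4]. In Theorem 3 the derivatives need to agree only along one line, which is what permits a bound below $1/2$.

Aggarwal and Du [1] recently obtained the same constant $2\sqrt3-3$ for maximization over down-closed convex sets. Their main inequality and our Lemma 7 are both comparisons of the kind introduced by Pedramfar and Aggarwal [11]. However, their search direction is built by replacing coordinates one at a time, not from noise operators. Their matching upper bound requires the rounded point to be dominated by the current one, a restriction that is absent here. We know of no reduction between the two settings.

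**Organization.** Section 2 fixes notation and presents the basic gadget. Section 3 gives the hard instance for [6, 10]. Section 4 proves the two general barriers, and Section 5 gives the matching algorithm.

## 2 Preliminaries

Let $f:2^{\mathcal E}\to\mathbb R^+$ be submodular, let $n=|\mathcal E|$, and let $OPT$ be a maximizer of $f$. For $z\in[0,1]^{\mathcal E}$, the random set $R(z)$ contains each $e$ independently with probability $z_e$. The *multilinear extension* of $f$ is $F(z)=\mathbb E[f(R(z))]$. Its partial derivative $\partial_eF(z)$ does not depend on $z_e$.

We identify sets with their characteristic vectors, and write $F(z\cup X)$ for $\mathbb E[f(R(z)\cup X)]$, and similarly $F(z\cap X)$. Following [6], the *structural similarity* of $S$ is $V(S)=f(S\cap OPT)+f(S\cup OPT)$.

**Fact 1 ([12]; Theorem 1 in [6]).** *For every $z\in[0,1]^{\mathcal E}$, $F(z)\ge\int_0^1f(\{e:z_e\ge\lambda\})\,d\lambda$.*

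The *noise operators* are
$$z^{\alpha,\beta}(x)=\alpha x+\beta(\mathbf 1-x)\qquad\text{and}\qquad z^p(x)=z^{p,1-p}(x).$$
In particular, $z^1(S)=S$ and $z^0(S)=\bar S$.

**Annealing.** A *schedule* is an increasing sequence of levels $p_0,p_1,\dots$ in $(1/2,1]$. Annealing starts with $X=\varnothing$. At each level $p$ it flips single elements of $X$ as long as this strictly increases $F(z^p(X))$. The *first-improvement* rule takes the first improving flip in a given order of $\mathcal E$, and the *best-improvement* rule takes one of largest gain.

**The structural continuous greedy.** Given a set $T$, let $z_0=T$ and $\delta=n^{-3}$. To get $z_{t+\delta}$ from $z_t$, move every coordinate by $\delta\cdot\operatorname{sgn}\partial_eF(z_t)$ and truncate to $[0,1]$. The output is $C(T)=R(z_1)$.

Both [6] and [10] use schedules with increments of at most $n^{-3}$. In [10] the first level at which flips can occur is $p_0=1/2+n^{-3}$, and the output is the best of the visited sets and their complements. In [6] the schedule runs from $p_0=2-\sqrt2$ to $0.752$. The output is the best of $R(z^{0.752}(B_{0.752}))$ and the sets $\bar B_p$ and $C(\bar B_p)$, where $B_p$ is the local optimum of level $p$.

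**The gadget.** Throughout the paper,
$$r=\sqrt3-1,\qquad s=1-r=2-\sqrt3,\qquad K=1-rs=\sqrt3\,\rho .$$
An arc $(i,j)$ of weight $w$ contributes $wz_i(1-z_j)$ to the multilinear extension of a directed cut function. For the path of Section 1.1 this extension is
$$\begin{aligned}Q(a,b,c,d)&=ra+b+c+sd-ab-bc-cd\\&=K-(a-r)(b-r)-(b-r)(c-s)-(c-s)(d-s).\end{aligned}$$
The two forms give the following.

**Observation 1.** *$Q(1,0,1,0)=\sqrt3$, and $Q(x,x,y,y)\le K$ for all $x,y$. Moreover,*
$$\nabla Q=(r-b,\ 1-a-c,\ 1-b-d,\ s-c),$$
*so $Q$ is $1$-Lipschitz on $[0,1]^4$ in the $\ell_1$ norm.*

To *split* a weighted digraph, replace every vertex by a block of copies whose non-negative masses sum to $1$. Replace every arc by all the arcs between the two blocks, multiplying its weight by the masses of the endpoints. Let $\pi_i(z)$ be the mass-weighted average of $z$ over block $i$.

**Observation 2.** *If the original cut function has multilinear extension $H$, then that of the split digraph is $H(\pi(z))$. Its derivative by a copy of $i$ is the mass of the copy times $\partial_iH(\pi(z))$. Splitting does not decrease the maximum cut.*

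## 3 A Hard Instance for Simulated Annealing

This section proves the following theorem.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\eta>0$ and arbitrarily large instances of NSM, with ordered ground sets, for which the following holds. Run annealing with any schedule that has $p_0\le0.7$ and increments of at most $\eta$. Assume that either*

*(a) it uses the first-improvement or the best-improvement rule, or*

*(b) $p_0\le1/2+\eta$, and the improving flips are chosen arbitrarily.*

*Let $T$ be the first local optimum, any later set of the run, or the complement of one of these. Then each of the sets $C(T)$ and $R(z^p(T))$, for $p\in[0,1]$, has value at most $(\rho+\varepsilon)f(OPT)$ with probability $1-e^{-\Omega(n)}$. In case (a), the earlier sets of the run and their complements also have value at most $(\rho+\varepsilon)f(OPT)$.*

Let $\gamma=\varepsilon/6$, $\eta=\gamma/64$ and $k=\lceil3/\gamma\rceil$, and let $m\ge8/\eta^2$ be an integer. Note that $r-\eta>0.7$. Split $a,b,c,d$ into blocks $E_1,E_2,E_3,E_4$ of sizes $m,km,k^2m,k^2m$, with uniform masses. Order the ground set block by block, and let $S^*=E_1\cup E_2$.

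We measure the agreement of $z$ with $S^*$ in each block by
$$u(z)=\big(\pi_1(z),\ \pi_2(z),\ 1-\pi_3(z),\ 1-\pi_4(z)\big).$$
The instance is
$$f(X)=Q(\pi(X))+\gamma\sum_{i=1}^4\big(1-|u_i(X)-r|\big).$$
The first term is a directed cut function. Each of the other terms is a non-negative concave function of $|X\cap E_i|$. Hence $f$ is non-negative and submodular, and $f(OPT)\ge\sqrt3$.

The *spread* of $z$ is $\max_iu_i(z)-\min_iu_i(z)$. We call $z$ *aligned* if its spread is at most $\gamma/4=16\eta$.

The *pull* of an element $e\in E_i$ is $P_e(z)=|E_i|\,\partial_eF(z)$ for $i\le2$, and $P_e(z)=-|E_i|\,\partial_eF(z)$ for $i\ge3$. At level $p$, flipping $e$ into agreement with $S^*$ gains $(2p-1)P_e/|E_i|$, and the reverse flip gains the negative of this.

**Lemma 1.** *For $e\in E_i$ we have $P_e(z)=w_i+\gamma\theta_e$, where*
$$w=(r-u_2,\ u_3-u_1,\ u_2-u_4,\ r-u_3)\qquad\text{and}\qquad|\theta_e|\le1 .$$
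*If $u_i\le r-\eta$ then $\theta_e\ge3/4$, and if $u_i\ge r+\eta$ then $\theta_e\le-3/4$. If $z$ is aligned, then $P_e(z)\ge\gamma/2$ in the first case and $P_e(z)\le-\gamma/2$ in the second.*

*Proof.* The cut function contributes $w_i$, by Observations 1 and 2. The number $\theta_e$ is the expected slope of $t\mapsto-|t-r|$ between $u_i(R(z)-e)$ and $u_i(R(z)+e)$. This interval has length at most $1/m\le\eta/2$, and one of its ends is $u_i(R(z))$.

The variable $u_i(R(z))$ has mean $u_i(z)$ and variance at most $1/(4m)$. By Chebyshev's inequality, it is within $\eta/2$ of its mean with probability at least $7/8$. If $u_i(z)\le r-\eta$, the slope is then $1$, so $\theta_e\ge7/8-1/8$. The other case is symmetric.

Finally, if $z$ is aligned, then $|w_2|,|w_3|\le\gamma/4$, and $w_i$ is within $\gamma/4$ of $r-u_i$ for $i\in\{1,4\}$. $\square$

The next two lemmata follow the annealing run.

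**Lemma 2.** *The first local optimum is $S^*$, and no further flip occurs while $p\le r-\eta$. In case (a), all earlier sets and their complements have value at most $K+4\gamma$.*

*Proof.* For $p\le r-\eta$, the point $z^p(S^*)$ has $u=(p,p,p,p)$. All pulls there are positive by Lemma 1, so $S^*$ is a local optimum.

In case (b), every point $z^{p_0}(X)$ has spread at most $2\eta$ and satisfies $u_i\le r-\eta$ for all $i$. Thus the improving flips are exactly the flips towards $S^*$.

In case (a), consider $X\subseteq S^*$. The point $z^{p_0}(X)$ has $u_1,u_2\le p_0=u_3=u_4$, so $w_1,w_2\ge0$. Every element of $S^*$ therefore has pull at least $3\gamma/4$. Adding such an element improves the objective, and removing one does not.

Hence the first-improvement rule fills $E_1$ and then $E_2$. So does the best-improvement rule, because all pulls have absolute value at most $2$, and $(3\gamma/4)/|E_i|>2/(k|E_i|)$.

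The sets visited have $\pi=(a,0,0,0)$ or $\pi=(1,b,0,0)$. There $Q$ equals $ra$ or $r$, and at the complements it equals $sa$ or $s$. All these values are below $K$. $\square$

**Lemma 3.** *Every set visited from the first local optimum onwards has spread at most $10\eta$.*

*Proof.* By Lemma 2 it suffices to consider levels $p>r-\eta$. We show that the current set $X$ satisfies
$$|u_i(z^p(X))-r|\le2\eta\quad\text{for all }i. \tag{1}$$
The first such level has $p\le r$ and starts at $S^*$, so (1) holds initially.

Under (1) the point $z^p(X)$ is aligned. A flip changes one $u_i$, by at most $1/m\le\eta$. If $|u_i-r|\ge\eta$, then by Lemma 1 an improving flip moves $u_i$ towards $r$. Thus flips preserve (1).

When a level ends, $|u_i-r|<\eta$ for every $i$. Indeed, if $u_i\le r-\eta<p$, then $X$ disagrees with $S^*$ on some element of $E_i$. If $u_i\ge r+\eta>1-p$, then it agrees with $S^*$ on some element of $E_i$. In either case flipping that element would improve the objective.

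Passing to the next level changes each $u_i$ by at most $\eta$, so (1) is maintained. Finally, the spread of $z^p(X)$ is at most $4\eta$, and it equals $2p-1>0.4$ times the spread of $X$. $\square$

We now show that the structural continuous greedy cannot leave the aligned points.

**Lemma 4.** *If $T$ has spread at most $10\eta$, then every point $z_t$ computed by the structural continuous greedy from $T$ is aligned.*

*Proof.* Let $x_i=u_i(T)$, and let $h_t(x)$ be the point of the interval $[(1-t)x,\ (1-t)x+t]$ closest to $r$. We prove by induction on $t$ that
$$|u_i(z_t)-h_t(x_i)|\le3\eta\quad\text{for all }i. \tag{2}$$
Since $h_t$ is $1$-Lipschitz, (2) bounds the spread of $z_t$ by $16\eta$. So we may assume that all points before time $t$ are aligned.

Fix $i$, and suppose $x_i\le r$. Let $\tau$ be the first time at which $|u_i(z_\tau)-r|<\eta$, or $\infty$ if there is none. A step changes $u_i$ by at most $\delta\le\eta$. Hence $u_i\le r-\eta$ before time $\tau$, and $u_i\le r$ at time $\tau$.

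By Lemma 1, all of $E_i$ is pushed towards $S^*$ until time $\min\{t,\tau\}$. The elements on which $T$ agrees with $S^*$ stay in place, and the others move at unit speed. Therefore
$$u_i(z_{t'})=(1-t')x_i+t'=h_{t'}(x_i)\quad\text{for }t'\le\min\{t,\tau\}.$$
This proves (2) if $t\le\tau$.

Suppose $t>\tau$. The intervals defining $h$ grow with time, so $|h_t(x_i)-r|\le|h_\tau(x_i)-r|<\eta$. Also $|u_i(z_t)-r|\le2\eta$, since by Lemma 1 no step increases $|u_i-r|$ when it is at least $\eta$. Again (2) follows.

The case $x_i>r$ is the same, with the block pushed away from $S^*$ and $u_i(z_{t'})=(1-t')x_i$. $\square$

*Proof (of Theorem 1).* Complementation preserves the spread, and $z^p$ does not increase it. By Lemmata 3 and 4, every random set in the statement is $R(z)$ for an aligned $z$.

For such a $z$, the vector $\pi(z)$ is within $\ell_1$ distance $3\gamma/4$ of $(u_1,u_1,1-u_1,1-u_1)$. By Hoeffding's inequality, $\pi(R(z))$ is within distance $\gamma$ of $\pi(z)$, except with probability $8e^{-m\gamma^2/8}=e^{-\Omega(n)}$. Observation 1 then gives
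$$f(R(z))\le K+\tfrac74\gamma+4\gamma\le(\rho+\varepsilon)f(OPT).$$
The last assertion follows from Lemma 2. $\square$

The algorithm of [6] considers only polynomially many random sets, so a union bound gives the following.

**Corollary 1.** *With the first-improvement or the best-improvement rule, the algorithms of [6] and [10] have approximation ratio at most $\rho$.*

## 4 Two General Barriers

### 4.1 Local Search with Arbitrary Noise

Let $\nu$ be a finite signed measure on $[0,1]^2$, and define
$$g^\nu_e(S)=\int\partial_eF(z^{\alpha,\beta}(S))\,d\nu(\alpha,\beta).$$
We call $S$ *$\nu$-stable* if $g^\nu_e(S)\ge0$ for all $e\in S$ and $g^\nu_e(S)\le0$ for all $e\notin S$.

This notion covers every potential of the form $\int F(z^{\alpha,\beta}(S))\,d\mu$, where $\mu$ is a finite signed measure. Its local optima under single flips are exactly the $\nu$-stable sets for $d\nu=(\alpha-\beta)\,d\mu$.

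**Theorem 2.** *For every $\nu$ there is a Max-DiCut instance on at most eight vertices, with $f(OPT)>0$, and a $\nu$-stable set $S$ such that*
$$F(z^{\alpha,\beta}(S))\le\rho f(OPT)\quad\text{for all }\alpha,\beta\in[0,1].$$

The instance depends on $\nu$. Thus the theorem concerns one fixed potential, while the rounding may depend on the instance.

Let $M$ be the total mass of $\nu$, and let $\alpha_0=\int\alpha\,d\nu$ and $\beta_0=\int\beta\,d\nu$. The derivatives of a cut function are affine, so stability depends only on these three numbers. The numbers $\alpha_0,\beta_0$ may lie outside $[0,1]$, and we treat all extensions as polynomials on real vectors.

Let $G(x,y)=Q(x,x,y,y)$. Its partial derivatives are
$$G_x=\sqrt3-2x-y,\qquad G_y=3-\sqrt3-x-2y .$$
The following lemma handles the main case.

**Lemma 5.** *Suppose $\alpha_0>4/9$ and $\beta_0<5/9$. There are $\lambda,\lambda'\in[0,1]$ such that the point $x=\lambda\alpha_0+(1-\lambda)\beta_0$, $y=\lambda'\alpha_0+(1-\lambda')\beta_0$ satisfies:*

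*(i) $G_x\ge0$ if $\lambda>0$, and $G_x\le0$ if $\lambda<1$; likewise for $G_y$ and $\lambda'$.*

*(ii) $|1-x-y|\le s$.*

*Proof.* If $\alpha_0\le\beta_0$, both numbers lie in $(4/9,5/9)$. Take $\lambda=1$ and $\lambda'=0$. Then $G_x>\sqrt3-5/3>0$, $G_y<5/3-\sqrt3<0$, and $|1-x-y|<1/9<s$.

Otherwise, let $(x,y)$ maximize $G$ over $[\beta_0,\alpha_0]^2$. This determines $\lambda$ and $\lambda'$, and (i) is the first-order optimality condition.

If $x+y>1+s$, the larger coordinate exceeds $0.63>\beta_0$. Its partial derivative is at most $\sqrt3-\frac32(x+y)<0$, contradicting (i). If $x+y<1-s$, the smaller coordinate is below $0.37<\alpha_0$. Its partial derivative is at least $3-\sqrt3-\frac32(x+y)>0$, again contradicting (i). $\square$

*Proof (of Theorem 2).* Negating $\nu$ and exchanging $\alpha$ with $\beta$ replaces the stable sets by their complements, which have the same roundings. After scaling, we may therefore assume $M\in\{0,1\}$.

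Given a digraph with extension $H$ and numbers $\lambda_i\in[0,1]$, split every vertex $i$ into two copies of masses $\lambda_i$ and $1-\lambda_i$. Let $S$ consist of the first copies, and put $v_i=\lambda_i\alpha_0+(1-\lambda_i)\beta_0$. When $M=1$, Observation 2 shows that $S$ is $\nu$-stable provided that
$$\partial_iH(v)\ge0\ \text{ whenever }\lambda_i>0,\qquad\partial_iH(v)\le0\ \text{ whenever }\lambda_i<1. \tag{3}$$

*Case 1: $M=1$, $\alpha_0>4/9$ and $\beta_0<5/9$.* Take $\lambda,\lambda',x,y$ from Lemma 5. Let $t=1-x-y$ and
$$H=Q+t(a-b)-t(c-d).$$
This changes the weights of the arcs $(a,b),(b,a),(c,d),(d,c)$ to $r+t,\ s-t,\ r-t,\ s+t$. These are non-negative by (ii).

Split with $(\lambda,\lambda,\lambda',\lambda')$. Then $v=(x,x,y,y)$ and $\nabla H(v)=(G_x,0,0,G_y)$, so (3) follows from (i). We have $H(1,0,1,0)=\sqrt3$. Every rounding of $S$ has $a=b$ and $c=d$, and there $H=Q\le K=\sqrt3\rho$.

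*Case 2: $M=1$, and $\beta_0\ge5/9$ or $\alpha_0\le4/9$.* Let $H=5a(1-b)+4b(1-a)$, so that $\nabla H=(5-9b,\ 4-9a)$. If $\beta_0\ge5/9$, then (3) holds with both $\lambda_i=0$. If $\alpha_0\le4/9$, it holds with both $\lambda_i=1$. Every rounding has $a=b$, and hence value at most $9/4<5\rho$, while the optimum is $5$.

*Case 3: $M=0$.* Let $H=a(1-b)$, and split both vertices with the same $\lambda$. The constant terms of the derivatives integrate to zero. Thus $g^\nu_e(S)$ is the mass of $e$ times $-(\lambda\alpha_0+(1-\lambda)\beta_0)$.

Take $\lambda=0$ if $\beta_0\ge0$, and otherwise $\lambda=1$ if $\alpha_0\le0$. In the remaining case $\beta_0<0<\alpha_0$, and we choose $\lambda$ to make the expression zero. Then $S$ is stable. Every rounding has value at most $1/4$, while the optimum is $1$. $\square$

### 4.2 Symmetric First-Order Methods

A *first-order method* queries finitely many points $z\in[0,1]^{\mathcal E}$, and receives $F(z)$ and $\nabla F(z)$ for each. Every query is a deterministic function of the preceding history. The output is $R(z)$ for one of the queried points.

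We call the method *symmetric* if each query obeys two rules.

- If the elements are permuted throughout the history, the query is permuted in the same way.
- If every point $z$ in the history is replaced by $\mathbf 1-z$, every gradient is negated, and the values are kept, then the query $z'$ is replaced by $\mathbf 1-z'$.

The second rule says that the method treats $f(X)$ and $f(\bar X)$ alike. The first query of a symmetric method is necessarily the center of the cube. It may then apply to any earlier point a step of the structural continuous greedy, an operator $z^p$ (including complementation), or a projected gradient step in the box $[1-p,p]^{\mathcal E}$. The last operation gives the fractional version of annealing. The double greedy algorithm [3] is not symmetric, since it starts from $\varnothing$ and $\mathcal E$.

**Theorem 3.** *For every $N\ge3$ there is a Max-DiCut instance on $2N+2$ vertices on which every query $z$ of every symmetric first-order method satisfies $F(z)\le(\rho+O(1/N))f(OPT)$.*

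*Proof.* Let
$$H=Q-\frac{s\,b(1-c)+r\,c(1-b)}{N}.$$
All arc weights remain positive, since $r/3<s$. Split $a$ and $d$ into blocks $A$ and $D$ of $N$ equal copies each, and leave $b$ and $c$ intact. Then $f(OPT)\ge H(1,0,1,0)=\sqrt3-r/N$.

Let $S=A\cup\{b\}$. At $z^p(S)$ we have $\pi=(p,p,1-p,1-p)$, so $F(z^p(S))\le K$. Moreover, $\nabla H(\pi)=(r-p)\cdot(1,\frac1N,-\frac1N,-1)$. By Observation 2,
$$\partial_eF(z^p(S))=\begin{cases}(r-p)/N&e\in S,\\-(r-p)/N&e\notin S.\end{cases}$$

Suppose that all queries so far have the form $z^p(S)$. The history is then unchanged by every permutation that preserves $S$. Hence the next query is $z^{\alpha,\beta}(S)$ for some $\alpha,\beta$.

Since $|S|=|\bar S|$, some permutation exchanges $S$ with $\bar S$. This permutation, followed by the reflection of the second rule, also leaves the history unchanged. Hence $\beta=1-\alpha$. By induction every query has the form $z^p(S)$, and so has value at most $K=\sqrt3\rho$. $\square$

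## 5 The Mixed Noise Algorithm

Let $\mathcal D$ be the distribution on $[0,r]$ with density $(1-p)^{-3}/Z$, where $Z=(s^{-2}-1)/2=3+2\sqrt3$. Define
$$g(x)=\mathbb E_{p\sim\mathcal D}\big[\nabla F(z^p(x))\big].$$
This is the gradient of the multilinear potential
$$\Phi(x)=\mathbb E_{p\sim\mathcal D}\left[\frac{F(z^p(x))-F(\frac12\mathbf 1)}{2p-1}\right].$$

> **Mixed Noise Algorithm for NSM** $(f,\mathcal E)$**:**
> 1. Initialize $S=\varnothing$.
> 2. While some $e\notin S$ has $g_e(S)>0$, or some $e\in S$ has $g_e(S)<0$, flip $e$.
> 3. Return $R(z^r(S))$.

Every flip increases $\Phi$, so the algorithm stops. Its final set is $\nu^*$-stable, where $\nu^*$ is the distribution of $(p,1-p)$ for $p\sim\mathcal D$.

**Theorem 4.** *For every non-negative submodular $f$, every $\nu^*$-stable set $S$ satisfies $F(z^r(S))\ge\rho f(OPT)$. Moreover, expected value at least $(\rho-\varepsilon)f(OPT)$ is achieved by*

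*(i) a sampled version of this algorithm, with $\mathrm{poly}(n,1/\varepsilon)$ value queries, and*

*(ii) a symmetric first-order method, with $\mathrm{poly}(n,1/\varepsilon)$ queries.*

Fix any set $S$, and write $\varphi(p)=F(z^p(S))$ and $q=1-p$. The next lemma is the annealing inequality of [6, 10] with two changes. It keeps the term that local optimality would discard, and it holds also for $p<1/2$.

**Lemma 6.** *For every $p\in[0,1]$,*
$$q\varphi'(p)+2\varphi(p)+\langle1_{OPT}-1_S,\nabla F(z^p(S))\rangle\ \ge\ 2q\,f(OPT)+(1-2q)V(S).$$

*Proof.* Let $z=z^p(S)$. By multilinearity and submodularity,
$$\begin{aligned}\langle1_{OPT}-z,\nabla F(z)\rangle&=\sum_{e\in OPT}[F(z\cup e)-F(z)]+\sum_{e\notin OPT}[F(z-e)-F(z)]\\&\ge F(z\cup OPT)+F(z\cap OPT)-2\varphi(p).\end{aligned}$$
Since $1_S-z=q(1_S-1_{\bar S})$, we have $\langle1_S-z,\nabla F(z)\rangle=q\varphi'(p)$. It remains to prove
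$$F(z\cup OPT)+F(z\cap OPT)\ge2q\,f(OPT)+(p-q)V(S). \tag{4}$$

For $p\ge1/2$, apply Fact 1 to both terms and drop the non-negative contributions of $\varnothing$ and $\mathcal E$. This gives exactly (4).

For $p<1/2$ we have $z=z^q(\bar S)$, so the same argument bounds the left side from below by $2p\,f(OPT)+(q-p)V(\bar S)$. Submodularity and non-negativity give
$$f(S\cap OPT)+f(\bar S\cap OPT)\ge f(OPT),\qquad f(S\cup OPT)+f(\bar S\cup OPT)\ge f(OPT).$$
Thus $V(\bar S)\ge2f(OPT)-V(S)$, and (4) follows. $\square$

We now integrate, starting at the complement of $S$.

**Lemma 7.** *For every $x\in[0,1]^{\mathcal E}$,*
$$F(z^r(x))\ge\rho\,\big[f(OPT)-\langle1_{OPT}-x,\ g(x)\rangle\big].$$

*Proof.* First let $x$ be a set $S$. Divide Lemma 6 by $q^3$ and integrate over $p\in[0,r]$. The first two terms form the derivative of $\varphi/q^2$. Using $1/s=2+\sqrt3$,
$$\int_0^r\frac{2\,dp}{q^2}=2+2\sqrt3=Z-1,\qquad\int_0^r\frac{1-2q}{q^3}\,dp=Z-(Z-1)=1 .$$
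Since $\varphi(0)=f(\bar S)$, we obtain
$$\frac{\varphi(r)}{s^2}+Z\,\langle1_{OPT}-1_S,\ g(S)\rangle\ \ge\ (Z-1)f(OPT)+V(S)+f(\bar S).$$

Submodularity and non-negativity give $f(\bar S)+f(S\cup OPT)\ge f(\bar S\cap OPT)$. Adding $f(S\cap OPT)$ to both sides shows that $V(S)+f(\bar S)\ge f(OPT)$. The right side above is therefore at least $Zf(OPT)$. Since $s^2Z=\rho$, the lemma holds for sets.

For general $x$, take the expectation over $S=R(x)$. Both sides of the lemma are multilinear in $x$, because $g_e(x)$ is multilinear and does not depend on $x_e$. $\square$

*Proof (of Theorem 4).* A $\nu^*$-stable set has $\langle1_{OPT}-1_S,g(S)\rangle\le0$, so the first claim follows from Lemma 7. Parts (i) and (ii) are proved in Appendix A. $\square$

## References

1. V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
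2. P. Alimonti. New local search approximation techniques for maximum generalized satisfiability problems. *Information Processing Letters*, 57, 1996.
3. N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5), 2015.
4. S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
5. U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.
6. M. Feldman, J. Naor, and R. Schwartz. Nonmonotone submodular maximization via a structural continuous greedy algorithm. In *ICALP*, 2011.
7. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.
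8. N. Huang and A. Borodin. Bounds on double-sided myopic algorithms for unconstrained non-monotone submodular maximization. In *ISAAC*, 2014.
9. S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing*, 28(1), 1998.
10. S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. In *SODA*, 2011. arXiv:1007.1632.
11. M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.
12. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

## A Proof of Parts (i) and (ii) of Theorem 4

We may assume $f(OPT)>0$ and $\varepsilon<1/2$. The first and second partial derivatives of $F$ are bounded in absolute value by $f(OPT)$ and $2f(OPT)$, respectively. Also, $z^p(x)-\frac12\mathbf 1=(2p-1)(x-\frac12\mathbf 1)$. Therefore
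$$|\Phi|\le\tfrac n2f(OPT),\qquad|\partial_e\partial_{e'}\Phi|\le2f(OPT). \tag{5}$$

**Part (i).** Let $U$ be the largest value of a set of size at most one, so that $f(OPT)/n\le U\le f(OPT)$. Put $\tau=\varepsilon U/n$. In every round, estimate each $g_e(S)$ to within $\tau/2$, and flip an element only if its estimated gain exceeds $\tau$. Stop when there is no such element, or after $\lfloor2n^3/\varepsilon\rfloor+1$ rounds.

To sample $g_e(S)$, draw $p\sim\mathcal D$ and $X=R(z^p(S))$, and take $f(X+e)-f(X-e)$. This sample is unbiased and lies in $[-nU,nU]$. By Hoeffding's inequality, $O(n^4\varepsilon^{-2}\log(n/\varepsilon))$ samples per estimate make all the estimates accurate with probability at least $1-\varepsilon/2$.

In that event every flip increases $\Phi$ by more than $\tau/2$. By (5) there are at most $2n^3/\varepsilon$ flips, so the algorithm stops because no element qualifies. All true gains are then at most $3\tau/2$, and hence $\langle1_{OPT}-1_S,g(S)\rangle\le\frac32\varepsilon f(OPT)$. By Lemma 7, the expected value of the output is at least
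$$(1-\tfrac\varepsilon2)(1-\tfrac{3\varepsilon}2)\,\rho f(OPT)\ge(\rho-\varepsilon)f(OPT).$$

**Part (ii).** The vector $\nabla F(z^p(x))$ is a polynomial in $p$ of degree less than $n$. By interpolation, $g(x)$ is a fixed linear combination of its values at $n$ fixed levels $p$.

We run the standard Frank–Wolfe iteration on $\Phi$, with step size $\kappa=\varepsilon/(2n^2)$, for $L=\lceil4n^3/\varepsilon^2\rceil$ steps:
$$x^0=\tfrac12\mathbf 1,\qquad y^j_e=\frac{1+\operatorname{sgn}g_e(x^j)}2,\qquad x^{j+1}=x^j+\kappa(y^j-x^j).$$
We also query every $z^r(x^j)$, and round the best of these points. All these operations commute with permutations and with reflection, so the method is symmetric.

Let $\Delta_j=\langle y^j-x^j,g(x^j)\rangle$. By the choice of $y^j$, we have $\Delta_j\ge\langle1_{OPT}-x^j,g(x^j)\rangle$. By (5) and Taylor's theorem,
$$\Phi(x^{j+1})-\Phi(x^j)\ge\kappa\Delta_j-\kappa^2n^2f(OPT).$$
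Summing over $j$ and using (5) again,
$$\min_j\Delta_j\le\Big(\frac n{\kappa L}+\kappa n^2\Big)f(OPT)\le\varepsilon f(OPT).$$
For the minimizing $j$, Lemma 7 gives $F(z^r(x^j))\ge(\rho-\varepsilon)f(OPT)$. $\square$
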